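# Optimal Truncated Sequential Random Distortion Testing of High-Dimensional Signals with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**—Random distortion testing (RDT) decides whether the running mean of an unknown signal, observed in Gaussian noise, stays within distance $\tau$ of a nominal value or at distance at least $\tau+\delta$ from it. The signal is usually assumed independent of the noise. We let a $d$-dimensional signal depend arbitrarily on the past noise. We solve this problem to first order when $\tau\ge0$ and $\delta>0$ are fixed, $d\to\infty$, and the two error levels tend to zero as $e^{-a_0d+o(d)}$ and $e^{-a_1d+o(d)}$, with $0\le a_0,a_1<\infty$. The smallest truncation time is asymptotic to $d\,\Theta(a_0,a_1)$, and the smallest worst-case average stopping times to $d\,\Theta(0,a_1)$ and $d\,\Theta(a_0,0)$. Here $\Theta$ is the value of a deterministic control problem with three scalar states. One explicit test attains all three limits. We also determine exactly for which exponents thresholding the norm of the sample mean is a first-order optimal block test. The function $\Theta$ is obtained in closed form in that region, and for all exponents when $\tau=0$.

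**Index Terms**—Truncated sequential testing, random distortion testing (RDT), feedback, minimax optimality, error exponents, high-dimensional detection.

## I. INTRODUCTION

Monitoring systems record many channels at once, and the monitored process often reacts to the measurements through a controller, an operator or an attacker. A statistical model of this reaction is rarely available. One therefore needs tests whose guarantees hold whatever the reaction is, together with the least number of samples that such guarantees require.

For two known distributions, the sequential probability ratio test minimizes the average stopping time under both hypotheses [1]. It can be truncated to limit the largest stopping time [2]. A truncated test is thus judged by three numbers: its truncation time and its two average stopping times. The first is compared with the size of the best fixed-sample-size (FSS) test.

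RDT [3] replaces the signal distribution by a tolerance on the signal itself. Its FSS version, *BlockRDT* [4], constrains the empirical mean. The sequential versions *SeqRDT* [5] and *T-SeqRDT* [6] constrain the running mean at all late enough times. Khanduri, Pastor, Sharma and Varshney [6] showed that *T-SeqRDT* controls the probabilities of false alarm (PFA) and missed detection (PMD) for scalar signals. They left optimality and the multi-dimensional case open. Their model keeps one probabilistic assumption on the signal, namely its independence of the noise.

In high dimension this assumption is decisive. A signal independent of the noise can be tested with far fewer than $d$ samples [7], [8], because it is nearly orthogonal to the noise. A signal with feedback can align itself with the noise accumulated so far.

Several lines of work allow such dependence. Confidence sequences for running means [9], [10] provide valid tests through the triangle inequality, but do not settle whether these tests are optimal. Exact exponents against adaptive adversaries are known when each sample is drawn from a fixed convex set of distributions [11], [12]. The RDT constraints are instead cumulative, and the alternative is not convex. Separations between oblivious and adaptive contamination in mean testing are proved in [13]. For a single Gaussian vector seen in full by the adversary, and for highly symmetric sets of perturbations, the detection radius is about twice the Gaussian width [14]. Causal stealthy attacks on control systems are studied in a steady-state setting in [15]. In our problem the signal is causal and must meet its constraint at every time, and both facts affect the answer.

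Our contributions are the following. They concern fixed $\tau$ and $\delta$, dimension $d\to\infty$, and error levels that tend to zero at most exponentially fast in $d$.

- We find the first-order limits of all three performance measures. Although signals may have unlimited memory, these limits are given by a control problem with three scalar states (Theorem 5.1).
- We introduce a test, *F-SeqRDT*, that attains the three limits simultaneously. To first order it is never slower than the best FSS test, and on average it is as fast as the best untruncated test.
- We locate the exact boundary of the region where the *BlockRDT* statistic is optimal (Theorem 3.1 and Corollary 6.1). It is optimal for equal error exponents, and is never optimal when the PFA exponent is the larger one.
- We solve the problem in closed form for $\tau=0$, which is the detection of a predictable drift in pure noise.

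The test follows Hoeffding's principle of rejecting a hypothesis when its cheapest explanation of the data is too improbable [16]. The lower bounds combine reflection coupling [17] with the device of hiding a signal in the innovations of the observer, as in [18], [19]. Filtering is also used in [20] to turn causal transport into a control problem.

Section II states the problem and Section III studies the control problem. Section IV defines the test and Section V proves its optimality. Section VI compares it with *BlockRDT*, and Section VII concludes.

*Notation:* The norm $\|\cdot\|$ is Euclidean, $\mathrm{KL}$ is the relative entropy, and a dot denotes a time derivative. The index $i$ ranges over $\{0,1\}$. For $a\ge0$, $z(a)$ is the solution $z\ge1$ of $z^2-1-\log z^2=2a$. By Cramér's theorem, a standard Gaussian vector in $\mathbb R^d$ has norm above $z(a)\sqrt d$ with probability $e^{-ad+o(d)}$.

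## II. PROBLEM STATEMENT

Fix $0\le\tau<\tau^+$, put $\delta=\tau^+-\tau$, and take the nominal value to be zero. Let $(\mathcal F_n)_{n\ge0}$ be a filtration. Denote by $S_n$, $W_n$ and $Z_n$ the partial sums of the signal $\Xi$, the noise $X$ and the observation $Y$. The problem is

$$
\begin{cases}
Y_n=\Xi_n+X_n\in\mathbb R^d,\quad \Xi_n\text{ is }\mathcal F_{n-1}\text{-measurable},\\
X_n\sim\mathcal N(0,I_d)\text{ is }\mathcal F_n\text{-measurable and independent of }\mathcal F_{n-1},\\
\mathcal H_0:\ \|S_n\|\le\tau n\ \text{ for all }n\ge1\ \text{(a.s.)},\\
\mathcal H_1:\ \|S_n\|\ge\tau^+n\ \text{ for all }n\ge1\ \text{(a.s.)}.
\end{cases}\tag{1}
$$

Any predictable sequence $(S_n)$ defines a signal. Signals independent of the noise are included by making them $\mathcal F_0$-measurable.

A test consists of an a.s. finite stopping time $T$ of the observations and a decision taken at $T$. Independent randomization is allowed. The class $\mathcal C(\alpha_0,\alpha_1)$ contains the tests that reject $\mathcal H_i$ with probability at most $\alpha_i$ under every model in $\mathcal H_i$, for both $i$. For a given test, $\mathsf N$ is the least a.s. bound on $T$ over all models in $\mathcal H_0\cup\mathcal H_1$, and $\mathsf T_i=\sup_{\mathcal H_i}\mathbb E[T]$. We work in the regime

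$$
d\to\infty,\qquad \alpha_i\to0,\qquad d^{-1}\log(1/\alpha_i)\to a_i\in[0,\infty).\tag{2}
$$

*Remark 1:* For a deterministic signal, $\mathbb E\|Z_n\|$ lies between $(\|S_n\|^2+(d-1)n)^{1/2}$ and $(\|S_n\|^2+dn)^{1/2}$. Gaussian concentration then gives errors exponentially small in $d$ with $\varepsilon d$ samples, for any $\varepsilon>0$. Thus $o(d)$ samples suffice without feedback when $a_0=a_1=0$. With feedback, the answer will be $4d/\delta^2$. ■

## III. THE CONFUSION HORIZON

The two hypotheses are confused as long as the same data can be explained by a plausible noise under each of them. Each noise splits into a visible part, lying in the span of the observations, and a hidden part. After rescaling, let $P_i$ be the squared norm of the hidden part under $\mathcal H_i$, and let $R$ be the squared distance between the two visible parts. Fresh noise enters the hidden part at unit rate and is disclosed at rate $k_i^2$. Atypical noise can push the visible and hidden parts, with strengths $u_i$ and $v_i$, at a quadratic cost. This motivates the following definition.

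*Definition 3.1:* A *path* on $[0,\theta]$ consists of absolutely continuous functions $R,P_0,P_1\ge0$ vanishing at $0$, and square-integrable controls $k_i,u_i,v_i\ge0$, such that

$$
\dot R\le(k_0+k_1)^2+2\sqrt R\,(u_0+u_1),\qquad \dot P_i\le1-k_i^2+2\sqrt{P_i}\,v_i\quad\text{a.e.},\tag{3}
$$

$$
P_0\le\tau^2t^2,\qquad \Gamma:=\Big(\sqrt R+\sqrt{\tau^2t^2-P_0}\Big)^2+P_1\ge(\tau^+t)^2 .\tag{4}
$$

Its *energies* are $\frac12\int_0^\theta(u_i^2+v_i^2)\,dt$. The *confusion horizon* $\Theta(a_0,a_1)$ is the supremum of the $\theta$ for which some path has energies at most $a_0$ and $a_1$.

In the variables $K_i=k_i^2$, $U_i=2\sqrt R\,u_i$ and $V_i=2\sqrt{P_i}\,v_i$, the dynamics become

$$
\dot R\le\big(\sqrt{K_0}+\sqrt{K_1}\big)^2+U_0+U_1,\qquad \dot P_i\le1-K_i+V_i.\tag{5}
$$

The energies become $\frac18\int(U_i^2/R+V_i^2/P_i)\,dt$, with $0/0=0$. The map $(x,y)\mapsto(\sqrt x+\sqrt y)^2$ is concave and homogeneous of degree one. Hence feasibility at a given horizon is a convex problem.

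Put $z_i=z(a_i)$, $\zeta=z_1/z_0$, $\bar a=(\sqrt{a_0}+\sqrt{a_1})^2/4$ and

$$
\underline\Theta=4z(\bar a)^2/\delta^2,\qquad \overline\Theta=(z_0+z_1)^2/\delta^2.\tag{6}
$$

*Theorem 3.1 (Closed forms and phase boundary):* Let $a_0,a_1\ge0$.

(i) We have $\underline\Theta\le\Theta(a_0,a_1)\le\overline\Theta$. In particular, $\Theta(0,0)=4/\delta^2$.

(ii) We have $\Theta(a_0,a_1)=\overline\Theta$ if and only if

$$
\zeta\ge1\quad\text{and}\quad\tau\,\zeta(\zeta-1)\le2\tau^+.\tag{7}
$$

(iii) If $\tau=0$, then $\Theta(a_0,a_1)$ equals $\overline\Theta$ when $a_0\le a_1$ and $\underline\Theta$ when $a_0\ge a_1$.

PROOF: Given $\theta$ and $z=z(a)$, put $g(t)=1+(z^2-1)t/\theta$ and $f=\dot g/g$. We write $g_i,f_i$ when $z=z_i$. Direct calculation gives

$$
\tfrac{d}{dt}(tg)=1+2f\,tg,\qquad \tfrac{d}{dt}(t/g)=g^{-2},\qquad \tfrac12\int_0^\theta f^2\,tg\,dt=a.\tag{8}
$$

*Proof of (i):* For the lower bound, take $\theta=\underline\Theta$ and $z=z(\bar a)$. Set $P_i=v_i=0$, $k_i=1$, $R=4tg$ and $u_i=\sqrt{a_i/\bar a}\,f\sqrt{tg}$, with $u_i=0$ if $\bar a=0$. By (8), (3) holds and the energies are $a_i$. The ratio $R/t^2$ decreases to $\delta^2$ at $t=\theta$, which gives (4).

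For the upper bound, take any path with energies at most $a_i$, and let $\varepsilon>0$. Define $h_i\ge\varepsilon$ by

$$
\dot h_i=\frac{k_i^2}{2h_i}+u_i,\qquad h_i(0)=\varepsilon.\tag{9}
$$

With $\omega=h_0h_1(k_0/h_0-k_1/h_1)^2$, we have

$$
\tfrac{d}{dt}(h_0+h_1)^2=(k_0+k_1)^2+\omega+2(h_0+h_1)(u_0+u_1).\tag{10}
$$

By (3), the function $(h_0+h_1)^2-R$ has derivative at least $\omega$ as long as it is positive. It therefore stays positive, and its final value is at least $\int_0^\theta\omega$.

Lemma B.1 applies to $N_i=h_i^2+P_i$, with $x=(h_i,\sqrt{P_i})$ and $b=(u_i,v_i)$. On each interval $[0,t]$ it gives $N_i(t)\le z_i^2(t+\varepsilon^2)$. At time $\theta$, (4) now yields

$$
\begin{aligned}
\tau^+\theta&\le\sqrt{(\sqrt R+\tau\theta)^2+P_1}\le\sqrt{(h_0+h_1+\tau\theta)^2+P_1}\\
&\le\tau\theta+h_0+\sqrt{N_1}\le\tau\theta+(z_0+z_1)\sqrt{\theta+\varepsilon^2}.
\end{aligned}\tag{11}
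$$

Letting $\varepsilon\to0$ proves $\theta\le\overline\Theta$. It also shows that the states of every path are $O(t)$.

*Proof of (ii), sufficiency:* Let $\zeta\ge1$ and $\theta=\overline\Theta$. Set

$$
k_0=1,\qquad k_1=\frac{g_1}{\zeta g_0},\qquad h_i^*=k_i\sqrt{tg_0},\qquad R=(h_0^*+h_1^*)^2,
$$

$$
P_i=tg_i-h_i^{*2},\qquad u_i=f_ih_i^*,\qquad v_i=f_i\sqrt{P_i}.
$$

Then $P_0=0$, and $P_1\ge0$ because $g_1\le\zeta^2g_0$. By (8), $h_i^*$ solves the differential equation in (9), and $\omega=0$. Thus (3) holds with equality and the energies are $a_i$.

Call $\Gamma^*$ the resulting function in (4). The variable $y=\sqrt{\theta g_0/t}$ decreases from $\infty$ to $z_0$. In units of $t/\sqrt\theta$, we have $h_0^*=y$ and $h_1^*=(y^2-z_0^2+z_1^2)/(\zeta y)$, while $\sqrt{tg_1}=(y^2-z_0^2+z_1^2)^{1/2}$. Expanding gives

$$
\frac{\theta}{t^2}\big(\Gamma^*-(\tau^+t)^2\big)=\frac{2(z_0+z_1)}{z_1}(y-z_0)\Big[y+z_0+\tau\sqrt\theta\Big(1-\frac{z_1-z_0}{y}\Big)\Big].\tag{12}
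$$

The bracket increases with $y$. At $y=z_0$ it equals $(z_0/\delta)\,[2\tau^+-\tau\zeta(\zeta-1)]$. Hence (7) implies (4).

*Proof of (ii), necessity:* Suppose that $\Theta=\overline\Theta$. Take paths with energies at most $a_i$ whose horizons $\theta$ tend to $\overline\Theta$, and let $\varepsilon\to0$ along this sequence. Every inequality in (11) is then asymptotically tight. It follows that $h_i(\theta)^2$ and $N_i(\theta)$ both equal $z_i^2\theta+o(1)$, and that $\int\omega\to0$. By Lemma B.1, $u_i-f_ih_i$ and $v_i-f_i\sqrt{P_i}$ tend to $0$ in $L^2$.

Consequently, the derivative of $N_i/g_i^2-t/g_i$ is bounded above by a function tending to $0$ in $L^1$. This difference is $o(1)$ at both endpoints, so $N_i=tg_i+o(1)$ uniformly.

Put $x_i=z_ih_i/(\sqrt\theta\,g_i)$ and $\kappa_i=z_ik_i/(\sqrt\theta\,g_i)$. Up to terms tending to $0$ in $L^1$, (9) gives

$$
\tfrac{d}{dt}x_i^2=\kappa_i^2,\qquad \tfrac{d}{dt}(x_0x_1)=\kappa_0\kappa_1+\frac{z_0z_1}{2\theta g_0g_1}\,\omega .
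$$

Hence $(x_0-x_1)^2$ is non-decreasing up to $o(1)$. Since $x_i(\theta)\to1$, it tends to $0$ uniformly. In other words, $h_1=g_1h_0/(\zeta g_0)+o(1)$.

Suppose first that $\zeta<1$. From $h_1^2\le N_1$ we get

$$
P_0=N_0-h_0^2\ge tg_0\,(1-\zeta^2g_0/g_1)-o(1).
$$

This exceeds $\tau^2t^2$ at a small fixed $t$, contradicting (4).

Suppose next that $\zeta\ge1$. From $h_0^2\le N_0$ we get $h_i\le h_i^*+o(1)$ for both $i$, and so

$$
\Gamma\le(h_0+\tau t)^2+2(h_0+\tau t)h_1+N_1\le\Gamma^*+o(1).
$$

If $\tau\zeta(\zeta-1)>2\tau^+$, then (12) is negative at a fixed $t$ slightly below $\overline\Theta$. This again contradicts (4).

*Proof of (iii):* The case $a_0\le a_1$ follows from (ii). Let $a_0\ge a_1$. Since $\tau=0$, every path has $P_0=0$ and $k_0\le1$. Moreover, $(1+k_1)^2+2(1-k_1^2)\le4$. Thus Lemma B.1 applies to

$$
N=\tfrac14(R+2P_1),\qquad x=\tfrac12(\sqrt R,\sqrt{2P_1}),\qquad b=\tfrac12(u_0+u_1,\sqrt2\,v_1).
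$$

With $s=\|u_1\|_{L^2}\le\sqrt{2a_1}$, we have

$$
\tfrac12\int\|b\|^2\le\tfrac18\big[(\sqrt{2a_0}+s)^2+2(2a_1-s^2)\big]\le\bar a,
$$

because the bracket increases for $s\le\sqrt{2a_0}$. Therefore $\delta^2\theta^2\le R(\theta)+P_1(\theta)\le4z(\bar a)^2\theta$. ■

## IV. ALGORITHM: F-SeqRDT

The test looks at the data at times $m,2m,\dots,Jm$, where $m=\lceil d^{3/4}\rceil$ and $J=\lceil d^{1/3}\rceil$.

### A. Statistic

A fresh block of noise typically has squared norm close to $dm$ and is nearly orthogonal to everything that came before. No feedback can change this. The statistic measures how far from this behavior the noise must be if $\mathcal H_i$ holds.

An *explanation* of the first $j$ looks under $\mathcal H_i$ consists of vectors $w_l,e_l\in\mathbb R^d$, $1\le l\le j$, such that:

- $\|Z_{lm}-w_l\|\le\tau lm$ if $i=0$, and $\|Z_{lm}-w_l\|\ge\tau^+lm$ if $i=1$;
- $\|e_l\|^2\le dm$, and $e_l$ is orthogonal to $Z_{l'm}$ and $w_{l'}$ for all $l'<l$.

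With $w_0=0$, define

$$
\Lambda^i_j=\min_{\text{explanations under }\mathcal H_i}\ \frac1{2m}\sum_{l=1}^j\|w_l-w_{l-1}-e_l\|^2.\tag{13}
$$

The constraints are closed and the cost is coercive on them. The minimum is therefore attained and is a lower semicontinuous function of the data.

### B. Thresholds

The thresholds are

$$
\lambda_i=\Big(J+\sqrt{\log(1/\alpha_i)}\Big)^2,\tag{14}
$$

so that $\lambda_i/d\to a_i$ under (2).

> **Algorithm 1: F-SeqRDT**
>
> For $j=1,\dots,J$, compute $\Lambda^0_j$ and $\Lambda^1_j$ at time $jm$.
>
> If $\Lambda^0_j>\lambda_0$, stop and reject $\mathcal H_0$.
>
> Otherwise, if $\Lambda^1_j>\lambda_1$ or $j=J$, stop and reject $\mathcal H_1$.

The algorithm does not use the value of $\Theta$. We show below that it truncates itself: for large $d$, a threshold is crossed before the last look whatever the data.

## V. ANALYSIS

*Theorem 5.1 (Optimality of F-SeqRDT):* Fix $0\le\tau<\tau^+$ and assume (2).

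(i) Every sequence of tests in $\mathcal C(\alpha_0,\alpha_1)$ satisfies

$$
\liminf\frac{\mathsf N}{d}\ge\Theta(a_0,a_1),\qquad
\liminf\frac{\mathsf T_0}{d}\ge\Theta(0,a_1),\qquad
\liminf\frac{\mathsf T_1}{d}\ge\Theta(a_0,0).\tag{15}
$$

(ii) *F-SeqRDT* belongs to $\mathcal C(\alpha_0,\alpha_1)$ for all large $d$, and its three ratios converge to the right-hand sides of (15).

Subsections A and B prove (ii), and Subsection C proves (i).

### A. False alarm and missed detection probabilities

*Proposition 5.2:* Under any model in $\mathcal H_i$, and for any $x>0$,

$$
\mathbb P\Big[\max_{j\le J}\Lambda^i_j>(J+\sqrt x)^2\Big]\le e^{-x}.
$$

PROOF: Take $w_l=W_{lm}$. Let $G=(w_l-w_{l-1})/\sqrt m$. Write $G=G'+G''$, where $G'$ is the projection of $G$ on the span of the $Z_{l'm}$ and $w_{l'}$ with $l'<l$. This span is $\mathcal F_{(l-1)m}$-measurable and has dimension at most $2(l-1)$. With the best $e_l$, the $l$-th term of (13) is

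$$
c_l=\tfrac12\|G'\|^2+c_l'',\qquad c_l''=\tfrac12\big(\|G''\|-\sqrt d\big)_+^2 .
$$

Condition on $\mathcal F_{(l-1)m}$. Integrating the bound $\mathbb E e^{\langle y,G\rangle}\le e^{\|y\|^2/2}$ over a centered Gaussian $y$ gives, for $s,s'\in[0,1)$,

$$
\mathbb E\exp\big(\tfrac s2\|G'\|^2+\tfrac{s'}2\|G''\|^2\big)\le(1-s)^{-(l-1)}(1-s')^{-d/2}.
$$

By Lemma A.1, $\mathbb E\big[e^{s\|G'\|^2/2}\,\mathbb 1\{c''_l\ge x\}\big]\le(1-s)^{-(l-1)}e^{-x}$ for $x>0$. Integration in $x$ yields $\mathbb E e^{sc_l}\le(1-s)^{-l}$.

Successive conditioning now gives $\mathbb E\exp(s\sum_{l\le J}c_l)\le(1-s)^{-J^2}$. Since $\Lambda_j^i\le\sum_{l\le J}c_l$ for all $j\le J$, a second use of Lemma A.1 concludes the proof. ■

### B. Stopping time

The next result is deterministic.

*Proposition 5.3 (Reduction to three states):* Suppose that, along a sequence $d\to\infty$, there are data and indices $j$ with $jm/d\to\theta\in(0,\infty)$ and $\limsup\Lambda^i_j/d\le b_i<\infty$ for both $i$. Then $\theta\le\Theta(b_0,b_1)$.

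PROOF: Put $\eta=m/d$, which tends to $0$. Take minimizing explanations $(w^i_l,e^i_l)$, and divide these vectors and the $Z_{lm}$ by $d$. We can then write

$$
w_l^i-w_{l-1}^i=e_l^i+\eta\,r_l^i,\qquad\|e^i_l\|^2\le\eta,\qquad\tfrac12\sum_l\eta\|r^i_l\|^2\le b_i+o(1).
$$

Since $e_l^i\perp w^i_{l-1}$, induction gives $\|w_l^i\|\le\sqrt{l\eta}+\sum_{l'\le l}\eta\|r^i_{l'}\|\le C\sqrt{l\eta}$.

Let $\Pi_l$ be the projection on the span of $Z_m,\dots,Z_{lm}$, with $\Pi_0=0$. Define

$$
R_l=\|\Pi_l(w^0_l-w_l^1)\|^2,\qquad P_{i,l}=\|(I-\Pi_l)w_l^i\|^2,\qquad \sqrt\eta\,k_{i,l}=\|(\Pi_l-\Pi_{l-1})w^i_l\|,
$$

$$
u_{i,l}=\|\Pi_{l-1}r_l^i\|,\qquad v_{i,l}=\|(I-\Pi_{l-1})r^i_l\| .
$$

The vector $e^i_l$ is orthogonal both to the range of $\Pi_{l-1}$ and to $(I-\Pi_{l-1})w^i_{l-1}$. Pythagoras' theorem and the triangle inequality therefore give

$$
\begin{aligned}
P_{i,l}+\eta k_{i,l}^2&\le\big(\sqrt{P_{i,l-1}+\eta}+\eta v_{i,l}\big)^2,\\
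R_l&\le\big(\sqrt{R_{l-1}}+\eta(u_{0,l}+u_{1,l})\big)^2+\eta(k_{0,l}+k_{1,l})^2 .
\end{aligned}\tag{16}
$$

Moreover, $\|Z_{lm}-w^i_l\|^2=\|Z_{lm}-\Pi_lw_l^i\|^2+P_{i,l}$ and $\|Z_{lm}-\Pi_lw^1_l\|\le\|Z_{lm}-\Pi_lw^0_l\|+\sqrt{R_l}$. Hence (4) holds at $t=l\eta$.

Form step functions that take the values $R_{l-1},P_{i,l-1},k_{i,l},u_{i,l},v_{i,l}$ on $[(l-1)\eta,l\eta)$. Summing the first line of (16) bounds $\int k_i^2$. Both lines then bound the total increase of the non-negative states, and hence their total variation.

Pass to a subsequence along which three things hold. The states converge pointwise, by Helly's theorem. The functions $u_i,v_i$ converge weakly in $L^2$. The measures $k_i^2\,dt$ converge weakly to measures $\mu_i$. The products $\sqrt R\,u_i$ and $\sqrt{P_i+\eta}\,v_i$ then converge weakly to the products of the limits, and the terms of order $\eta^2$ in (16) sum to $O(\eta)$.

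Finally, $(k_0+k_1)^2\le k_0^2/x+k_1^2/(1-x)$ for every $x\in(0,1)$. The limit is thus a generalized path in the sense of Appendix B, and weak lower semicontinuity bounds its energies by $b_i$. Lemma B.2 gives $\theta\le\Theta(b_0,b_1)$. ■

PROOF OF THEOREM 5.1 (ii): Fix $\varepsilon>0$. Apply Proposition 5.3 with $b_i=a_i$. For large $d$ and for all data, some threshold is crossed by time $(\Theta(a_0,a_1)+\varepsilon)d$. This time is below $Jm$, so the forced decision never occurs. Proposition 5.2 then gives the error levels.

Under $\mathcal H_1$, the same proposition shows that $\max_j\Lambda_j^1\le(J+\sqrt{\log d})^2=o(d)$ with probability at least $1-1/d$. On this event, Proposition 5.3 with $(b_0,b_1)=(a_0,0)$ gives $T\le(\Theta(a_0,0)+\varepsilon)d$ for large $d$, uniformly in the data. The complementary event contributes $O(1)$ to $\mathbb E[T]$. The argument under $\mathcal H_0$ is symmetric. Convergence follows from these upper bounds and part (i). ■

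*Remark 2:* This proof uses only the bound $\mathbb E[e^{\langle y,X_n\rangle}\mid\mathcal F_{n-1}]\le e^{\|y\|^2/2}$ and the constraints at times $n\ge m$. Theorem 5.1 therefore remains true if the hypotheses are enlarged to all such sub-Gaussian noises. It also remains true if, as in [6], the constraints start at a time $N_0$, provided $N_0\le m$. ■

### C. Least favorable signals

We use signals whose $d$ coordinates are independent copies of one scalar Gaussian system. Such a signal meets $\mathcal H_i$ up to a time $n^*$ only on an event $F_i$. We obtain a model in $\mathcal H_i$ by replacing $S_n$ with a fixed admissible value whenever it is inadmissible or $n>n^*$. This *corrected* signal is still predictable, and its first $n^*$ observations are unchanged on $F_i$.

*Proposition 5.4 (Realization of a path):* Let $0<\theta<\Theta(b_0,b_1)$ and $n^*=\lfloor\theta d\rfloor$. There are $\nu<1$ and $c>0$ such that the following holds for every $\varepsilon>0$ and all large $d$. For each $i$ there are a predictable linear signal rule and two centered Gaussian laws $p_i,q_i$ of the initial variables and the noise in one coordinate, such that:

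(a) under $p_i$, the noise is i.i.d. $\mathcal N(0,1)$ and independent of the initial variables;

(b) $Y_1,\dots,Y_{n^*}$ have the same law under $q_0$ and $q_1$;

(c) $\mathrm{KL}(q_i\|p_i)\le\nu b_i+\varepsilon$ and $q_i^{\otimes d}(F_i^c)\le e^{-cd}$.

PROOF: Take the solution given by Lemma B.3, with radii $\rho_0,\rho_1$ and a small starting time $t_0$. Put $n_0=\lceil dt_0\rceil$ and $t_n=t_0+(n-n_0)/d$. At step $n>n_0$, let $k_i^2,U_i,V_i$ denote the averages of $K_i,U_i,V_i$ over $[t_{n-1},t_n]$. Unless stated otherwise, states are evaluated at $t_{n-1}$. Set $\sigma_i=(-1)^i$ and

$$
\beta_i=\frac{U_i}{2dR},\qquad
1+\gamma_i=\sqrt{\frac{dP_i(t_n)+(1-\sigma_ik_i)^2}{dP_i(t_{n-1})}},\qquad
\phi=\sqrt{\frac{\rho_0^2t_{n-1}^2-P_0}{R}}.
$$

*The coupled system.* Let $G_1,\dots,G_{n^*}$ be i.i.d. $\mathcal N(0,1)$. Take $D_{n_0}\sim\mathcal N(0,dR(t_0))$ and $E^i_{n^*}\sim\mathcal N(0,dP_i(t_{n^*}))$, independent of each other and of the $G_n$. For $n\le n_0$ put $Y_n=G_n$. Put $\widehat W^0_{n_0}=Z_{n_0}$ and $\widehat W^1_{n_0}=Z_{n_0}-D_{n_0}$. For $n>n_0$, set

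$$
\begin{aligned}
\widehat W^i_n&=\widehat W^i_{n-1}+\sigma_i(k_iG_n+\beta_iD_{n-1}),\qquad D_n=\widehat W_n^0-\widehat W_n^1,\\
E^i_n&=(1+\gamma_i)E^i_{n-1}+(1-\sigma_ik_i)G_n,\\
Z_n&=\widehat W^0_{n-1}+(\phi+\beta_0)D_{n-1}+G_n .
\end{aligned}\tag{17}
$$

The second line is solved *backward* from $n^*$. Thus $E_n^i$ has variance $dP_i(t_n)$ and is independent of $D_{n_0},G_1,\dots,G_n$. If $\tau=0$, then $P_0=0$ and $k_0=1$. In that case we set $E^0=0$ and $\gamma_0=0$, and omit the corresponding terms below.

*The signals.* Up to time $n_0$, let the $i$-th signal be constant, with sums $S^0_{n_0}=-E^0_{n_0}$ and $S^1_{n_0}=D_{n_0}-E^1_{n_0}$. For $n>n_0$, let

$$
S^0_n=\phi D_{n-1}-(1+\gamma_0)E^0_{n-1},\qquad
S^1_n=(1+\phi+\beta_0+\beta_1)D_{n-1}-(1+\gamma_1)E^1_{n-1}.\tag{18}
$$

By (17), $Z_n-S^i_n=\widehat W_n^i+E^i_n$ for $n\ge n_0$. For $n>n_0$, the corresponding noise is therefore

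$$
X^i_n=G_n+\sigma_i\beta_iD_{n-1}+\gamma_iE^i_{n-1}.
$$

Given the initial variables $(D_{n_0},E^i_{n_0})$, the sequences $X^i$ and $G$ determine each other causally. Hence $S^i$ is a predictable linear function of the initial variables and $X^i$.

Let $q_i$ be the law of $(D_{n_0},E^i_{n_0},X^i)$. Let $p_i$ have the same law for the initial variables, and independent standard noise. This gives (a). Since $Z$ is a function of $D_{n_0}$ and $G$ alone, (b) holds as well.

*The relative entropy.* The recursion for $\operatorname{Var}(D_n)/d$ is an Euler scheme for the linear equation $\dot y=(k_0+k_1)^2+(U_0+U_1)y/R$, whose solution is $R$. Hence $\operatorname{Var}(D_n)/d-R(t_n)\to0$ uniformly.

For $n>n_0$, the pair $(E^i_{n-1},G_n)$ is independent of $D_{n_0},G_1,\dots,G_{n-1}$, and its covariance is $(\sigma_ik_i-1)/(1+\gamma_i)$. Given the initial variables and the past noise, $X^i_n$ is therefore Gaussian with variance $1-O(1/d)$ and mean

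$$
\sigma_i\beta_iD_{n-1}+\Big(\gamma_i+\frac{\sigma_ik_i-1}{(1+\gamma_i)dP_i}\Big)E^i_{n-1}
=\sigma_i\frac{U_i}{2dR}D_{n-1}+\Big(\frac{V_i}{2dP_i}+O(d^{-2})\Big)E_{n-1}^i .
$$

The equality uses $d\,(P_i(t_n)-P_i(t_{n-1}))=1-k_i^2+V_i$. The variables $D_{n-1}$ and $E^i_{n-1}$ are independent. By the chain rule, these steps contribute

$$
\tfrac18\int\big(U_i^2/R+V_i^2/P_i\big)\,dt+o(1)\le\nu b_i+o(1)
$$

to $\mathrm{KL}(q_i\|p_i)$. The first $n_0$ steps contribute $\operatorname{Var}(S^i_{n_0})/(2n_0)=O(t_0)$, which is below $\varepsilon/2$ for small $t_0$.

*The constraints.* By (18) and Lemma B.3, uniformly in $n\le n^*$,

$$
d\operatorname{Var}(S_n^0)/n^2\le\rho_0^2\,(1+o(1)),\qquad d\operatorname{Var}(S^1_n)/n^2\ge\rho_1^2\,(1-o(1)).
$$

With $d$ independent coordinates, $\|S_n^i\|^2$ is $\operatorname{Var}(S^i_n)$ times a $\chi^2_d$ variable. A union bound over $n$ completes (c). The constant $c$ depends only on the radii, and so not on $t_0$. ■

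Zero exponents require a bounded relative entropy, which a first-order all-pass filter provides.

*Proposition 5.5 (Zero exponents):* Let $0<\theta<4/\delta^2$ and $n^*=\lfloor\theta d\rfloor$. There are two models with Gaussian noise, the $i$-th satisfying $\mathbb P(F_i^c)\to0$, whose laws of $Y_1,\dots,Y_{n^*}$ have relative entropy $O(1)$ in both directions.

PROOF: Choose $\varepsilon\in(0,1/2)$ so small that $\rho_0=(1-\varepsilon)\tau$ satisfies $(1-\varepsilon)(2/\sqrt\theta+\rho_0)^2>(\tau^+)^2$. Choose $t_1\in(0,\theta)$ with $2/t_1>(\tau^+)^2$. Put $c=2/(\varepsilon t_1)$ and $r=1-c/d$. In each coordinate, define

$$
\xi_1\sim\mathcal N(0,r^{-2}-1),\qquad \xi_{n+1}=r\xi_n-(r^{-1}-r)X_n,
$$

with $\xi_1$ independent of the noise. This sequence is stationary, and $\operatorname{Cov}(\xi_{n+1},\xi_n+X_n)=0$. Hence the variables $\xi_n+X_n$ are i.i.d. $\mathcal N(0,r^{-2})$, and $\xi_n$ is independent of the earlier ones.

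Put $A_n=\sum_{l\le n}\xi_l$, $B^0_n=W_n$, $B^1_n=A_n+W_n$ and $\phi_n=\rho_0\sqrt{n/d}$. Define

$$
S^0_n=\phi_nB^0_{n-1},\qquad S^1_n=A_n+\phi_nB^1_{n-1}.
$$

In both models $Z_n=B^i_n+\phi_nB^i_{n-1}$. Both relative entropies are therefore $O(d\,n^*(1-r)^2)=O(1)$.

Clearly $d\operatorname{Var}(S_n^0)/n^2\le\rho_0^2$. Since $\operatorname{Var}B^1_{n-1}\ge\operatorname{Var}W_{n-1}$, we have

$$
\operatorname{Cov}(A_n,B^1_{n-1})=\operatorname{Cov}(A_{n-1},B^1_{n-1})\ge\tfrac12\operatorname{Var}A_{n-1}.
$$

The correlations of $\xi$ are $r^{|l-l'|}$. Thus $d\operatorname{Var}(A_n)/n^2$ decreases in $n$, and for $n/d\to t>0$ it tends to

$$
\frac4t\Big(1-\frac{1-e^{-ct}}{ct}\Big).
$$

For large $d$ and $n\le t_1d$, this gives $d\operatorname{Var}(S^1_n)/n^2\ge2/t_1$. For $t_1d<n\le n^*$, it gives $\operatorname{Var}S_n^1\ge(1-\varepsilon)n(2+\phi_n)^2$, so that $d\operatorname{Var}(S^1_n)/n^2\ge(1-\varepsilon)(2/\sqrt\theta+\rho_0)^2$. Chi-square concentration and a union bound finish the proof. ■

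PROOF OF THEOREM 5.1 (i): Let $\mathcal A_i$ be the event that the test rejects $\mathcal H_i$ by time $n^*$. We use the standard inequality

$$
\mathbf p(\mathcal A)\le\frac{\mathrm{KL}(\mathbf p\|\mathbf q)+\log2}{\log(1/\mathbf q(\mathcal A))}.\tag{19}
$$

In Proposition 5.4, write $\mathbf p_i=p_i^{\otimes d}$ and $\mathbf q_i=q_i^{\otimes d}$. The corrected model shows that $\mathbf p_i(\mathcal A_i\cap F_i)\le\alpha_i$. Suppose that $b_i=a_i>0$. Put $a'=(1+\nu)a_i/2$ and take $\varepsilon\le(1-\nu)a_i/4$. By Lemma A.2, for large $d$,

$$
\mathbf q_i(\mathcal A_i)\le\mathbf q_i(F_i^c)+\mathbf q_i\Big(\log\frac{d\mathbf q_i}{d\mathbf p_i}>a'd\Big)+e^{a'd}\alpha_i\le e^{-c'd},\tag{20}
$$

where $c'\in(0,c]$ does not depend on $\varepsilon$. By (b), the same bound holds under $\mathbf q_{1-i}$.

*Average stopping times.* Suppose that $a_0>0$, and take $(b_0,b_1)=(a_0,0)$. Then $\mathbf q_1(\mathcal A_0\cup F_1^c)\le2e^{-c'd}$, and Lemma A.2 gives $\mathrm{KL}(\mathbf p_1\|\mathbf q_1)\le C\varepsilon d$. By (19), the corrected model in $\mathcal H_1$ satisfies

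$$
\mathbb P[T\le n^*]\le C\varepsilon/c'+\alpha_1+o(1).
$$

Let $d\to\infty$, then $\varepsilon\to0$, and then $\theta\uparrow\Theta(a_0,0)$. This proves the bound on $\mathsf T_1$.

If $a_0=0$, use Proposition 5.5 instead. The event $\mathcal A_0$ has probability $o(1)$ in the model with index $0$, and hence, by (19), in the model with index $1$. Thus $\mathbb P[T\le n^*]\to0$ in the corrected model in $\mathcal H_1$, and $\liminf\mathsf T_1/d\ge4/\delta^2=\Theta(0,0)$. The bound on $\mathsf T_0$ is proved symmetrically.

*Truncation time.* If some $a_i$ is zero, the bound follows from $\mathsf N\ge\max(\mathsf T_0,\mathsf T_1)$. Otherwise take $b_i=a_i$. By (20), the event $\{T>n^*\}\cap F_0$ has positive probability under $\mathbf q_0$, and hence under $\mathbf p_0$. Thus $\mathsf N>n^*$. ■

## VI. DISCUSSION: COMPARISON WITH BlockRDT

A test truncated at $\mathsf N$ is also an FSS test of that size. By Theorem 5.1, the best FSS test therefore uses $(\Theta(a_0,a_1)+o(1))d$ samples. Let $n_{\rm B}$ be the smallest $n$ for which some test of the form "reject $\mathcal H_0$ if and only if $\|Z_n\|>\lambda$" belongs to $\mathcal C(\alpha_0,\alpha_1)$. This is the *BlockRDT* statistic with its best threshold.

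*Corollary 6.1:* Under (2), $n_{\rm B}/d\to\overline\Theta$. Hence the *BlockRDT* statistic is first-order optimal among FSS tests if and only if (7) holds.

PROOF: For large $d$, $\mathbb P[\|W_n\|>(z_i+\varepsilon)\sqrt{dn}]\le\alpha_i$. The threshold $\tau n+(z_0+\varepsilon)\sqrt{dn}$ is thus valid once $\delta n>(z_0+z_1+2\varepsilon)\sqrt{dn}$.

Conversely, suppose that valid tests have $n/d\to t$. Then $t>0$ by Theorem 5.1. Let $e=W_{n-1}/\|W_{n-1}\|$. Take $S_n=\tau n\,e$ under $\mathcal H_0$, and $S_n=-\max(\tau^+n,\|W_{n-1}\|)\,e$ under $\mathcal H_1$. For large $d$, the event

$$
\big\{\|W_{n-1}\|\ge(z_i-\varepsilon)\sqrt{dn},\ \|X_n\|\le2\sqrt d\big\}
$$

has probability greater than $\alpha_i$. Therefore

$$
\tau n+(z_0-\varepsilon)\sqrt{dn}-2\sqrt d\le\lambda\le\big(\tau^+n-(z_1-\varepsilon)\sqrt{dn}\big)_++2\sqrt d .
$$

Letting $d\to\infty$ and $\varepsilon\to0$ gives $t\ge\overline\Theta$. ■

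The sufficiency part of this proof remains valid for signals that know the entire noise in advance. Inside the region (7), causal signals are thus as hard to test, to first order, as signals that see the future. Outside it, causality strictly reduces the sample size.

The two conditions in (7) have different origins. If $\zeta<1$, the signal under $\mathcal H_0$ would have to hide more noise at early times than its tolerance permits. If $\tau\zeta(\zeta-1)>2\tau^+$, the two explanations cannot be kept far enough apart just before the horizon.

As a numerical illustration, take $\alpha_0=e^{-d}$ and $\alpha_1\to0$ as in (2). Wald's test between two known means at distance $\delta$ uses about $2d/\delta^2$ samples on average under $\mathcal H_1$. In problem (1), the optimal value lies between $9.43\,d/\delta^2$ and $9.76\,d/\delta^2$ for every tolerance, and it is about $9.43\,d/\delta^2$ when $\tau=0$.

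## VII. CONCLUSION AND PERSPECTIVES

We determined the first-order minimax truncation time and average stopping times of RDT for signals with feedback, in the high-dimensional regime (2). All three are values of one function $\Theta$, and *F-SeqRDT* attains them together. Condition (7) describes exactly when the norm of the sample mean yields an optimal block test.

Several questions remain. For $\tau>0$ outside the region (7), we have the convex description of $\Theta$ and the bounds (6), but no closed form. The statistic (13) is the value of a finite-dimensional non-convex program, and we have not studied its efficient computation or its behavior at moderate $d$. Tolerances measured in other norms would require a replacement for the orthogonal decomposition behind (16).

## APPENDIX A

*Lemma A.1:* Let $F,\chi\ge0$ be random variables with $\mathbb E[Fe^{s\chi}]\le C(1-s)^{-p}$ for all $s\in[0,1)$, where $p>0$. Then $\mathbb E\big[F\,\mathbb 1\{\chi\ge(\sqrt p+\sqrt x)^2\}\big]\le Ce^{-x}$ for all $x>0$.

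PROOF: Apply Markov's inequality with $s=\sqrt x/(\sqrt p+\sqrt x)$, and use $(1+\sqrt{x/p})^p\le e^{\sqrt{px}}$. ■

*Lemma A.2:* Let $p,q$ be centered Gaussian laws with $\mathrm{KL}(q\|p)\le B$. Then $\mathrm{KL}(p\|q)\le C_B\,\mathrm{KL}(q\|p)$. Moreover, for $x>0$, the log-likelihood ratio of $d$ independent copies exceeds $d\,(\mathrm{KL}(q\|p)+x)$ with $q^{\otimes d}$-probability at most $e^{-c_{B,x}d}$. The positive constants do not depend on the dimension of $p$ and $q$.

PROOF: Simultaneous diagonalization gives $\mathrm{KL}(q\|p)=\frac12\sum_j(s_j-1-\log s_j)$. The ratios $s_j$ therefore lie in a compact subset of $(0,\infty)$ depending only on $B$, and both relative entropies are comparable to $\sum_j(s_j-1)^2$. Under $q$, the centered log-likelihood ratio is $\frac12\sum_j(s_j-1)(G_j^2-1)$ with independent standard Gaussian $G_j$. Bernstein's inequality gives the tail bound. ■

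## APPENDIX B

*Lemma B.1 (Radial growth):* Let $N$ be absolutely continuous on $[0,\theta]$, and let $x,b:[0,\theta]\to\mathbb R^2$. Assume that $\|x\|^2=N$, $\dot N\le1+2\langle x,b\rangle$ and $\frac12\int\|b\|^2\le a$. With $z=z(a)$ and $f$ as in (8), we have $N(\theta)\le z^2(\theta+N(0))$ and

$$
\int_0^\theta\|b-fx\|^2dt\le\frac{z^2-1}{\theta}\Big(\theta+N(0)-\frac{N(\theta)}{z^2}\Big).
$$

PROOF: Since $\dot f=-f^2$, we have $\frac d{dt}(fN)\le f+\|b\|^2-\|b-fx\|^2$. Integrate, and use $\int f=\log z^2$ and $2a+\log z^2=z^2-1$. This proves the displayed bound, which implies the first one when $a>0$. When $a=0$, the first bound follows from $\dot N\le1$. ■

A *generalized path* on $(0,\theta)$ has non-negative states of bounded variation that are $O(t)$ and satisfy (4). Its controls are finite measures $\mu_i\ge0$ and functions $U_i,V_i\ge0$ such that, for every $x\in(0,1)$,

$$
dR\le\frac{\mu_0}x+\frac{\mu_1}{1-x}+(U_0+U_1)\,dt,\qquad dP_i\le(1+V_i)\,dt-\mu_i .\tag{21}
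$$

Its energies are defined as after (5). By the proof of Theorem 3.1 (i), every path is a generalized path.

*Lemma B.2 (Smoothing):* Given a generalized path on $(0,\theta)$ with finite energies and any $\theta'<\theta$, there is a path on $[0,\theta']$ with no larger energies, for which $K_i,U_i,V_i,\dot R,\dot P_i$ are bounded and continuous on $(0,\theta']$.

PROOF: Let $\pi$ be a smooth probability density with mean one and compact support in $(0,\theta/\theta')$. Replace each state $\psi$ by

$$
\psi^*(t)=\int\frac{\psi(st)}{s}\,\pi(s)\,ds .
$$

Put $U_i^*(t)=\int U_i(st)\pi(s)\,ds$, define $V^*_i$ likewise, and put $K_i^*(t)=t^{-1}\int\pi(t'/t)\,\mu_i(dt')$. These functions are smooth for $t>0$, and $\dot\psi^*(t)=t^{-1}\int\pi(t'/t)\,d\psi(t')$. Averaging (21) and then minimizing over $x$ at each $t$ gives (5).

Since $\pi$ has mean one, the operation $\psi\mapsto\psi^*$ fixes $t^2$. The function $\Gamma$ is concave and homogeneous of degree one in $(R,\tau^2t^2-P_0,P_1)$, so (4) is preserved. By the Cauchy–Schwarz inequality,

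$$
\frac{U_i^*(t)^2}{R^*(t)}\le\int s\,\frac{U_i(st)^2}{R(st)}\,\pi(s)\,ds,
$$

and likewise for $V_i$. Integrating in $t$ shows that the energies do not increase.

The states are $O(t)$, so differentiating the kernel shows that $\dot\psi^*$ is bounded. The Cauchy–Schwarz inequality also gives $\int_0^t(U_i+V_i)=O(t)$, so $U_i^*$ and $V_i^*$ are bounded. Finally, $K_i^*\le1+V_i^*-\dot P_i^*$. ■

*Lemma B.3 (Creating slack):* Let $0<\theta<\Theta(b_0,b_1)$. There are $\nu\in(0,1)$, $\rho_0=c_0\tau$ with $c_0\in(0,1)$, $\rho_1>\tau^+$ and $M\ge\rho_1^2$ with the following property. For every $t_0>0$, there is a solution of (5), with equalities, on $[t_0,t_0+\theta]$ such that:

- the controls are bounded, and continuous for $t>t_0$;
- the energies are at most $\nu b_i$, and (4) holds with $(\rho_0,\rho_1)$ in place of $(\tau,\tau^+)$;
- the states $(R,P_0,P_1)$ start from $(M,\rho_0^2,1)\,t_0^2$ and never fall below these values.

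PROOF: By Lemma B.2, there is a smooth path with energies at most $b_i$ on $[0,\theta_1]$, for some $\theta_1>\theta$. For $s>1$, replacing each state $\psi(t)$ by $\psi(st)/s$ and evaluating the controls at $st$ preserves (5) and the energy bounds. It multiplies both squared radii in (4) by $s$.

The free solution $R=4t$, $P_i=0$, $K_i=1$, $U_i=V_i=0$ has zero energies. On $[0,\theta_1]$ it satisfies (4) with squared radii $0$ and $4/\theta_1$.

Choose $c\in(0,1)$ with $c\,(\tau^+)^2<4/\theta_1$. For $\nu$ close to $1$, put $s=(1-c(1-\nu))/\nu$, so that $s>1$ and $s\theta\le\theta_1$. Mix the rescaled path and the free solution with weights $\nu$ and $1-\nu$. By convexity, the mixture satisfies (5), has energies at most $\nu b_i$, and satisfies (4) with squared radii

$$
\rho_0^2=(1-c(1-\nu))\,\tau^2,\qquad \rho^2=(\tau^+)^2+(1-\nu)\big(4/\theta_1-c\,(\tau^+)^2\big)>(\tau^+)^2 .
$$

Choose $M$ so large that $\rho_1^2:=(\rho^{-2}+M^{-1})^{-1}>(\tau^+)^2$. Delay the mixture by $t_0$ and add $(M,\rho_0^2,1)\,t_0^2$ to its states, keeping $K_i,U_i,V_i$. Since $t^2-t_0^2\ge(t-t_0)^2$, the first constraint in (4) holds with radius $\rho_0$, and

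$$
\Gamma\ge\rho^2(t-t_0)^2+Mt_0^2\ge\rho_1^2t^2 .
$$

Finally, increase $K_i$ to $1+V_i-\dot P_i$, and then increase $R$ so that its equation in (5) holds with equality. These changes preserve the constraints and do not increase the energies. ■
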